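# Kernel Chains Collapse, Climb or Level Off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural chain Reproducing Kernel Banach Spaces (cRKBS) are built one link at a time from an activation function and a weighting function. We ask what a link adds to the space. With constant weights, a chain stops growing if and only if its activation is continuous, and it then equals $C(X)$ from depth two on. If the activation has bounded variation and a jump, the weights are irrelevant. We then identify the space at every depth $L\ge3$, and each link adds exactly one level of the Borel hierarchy. For the cosine activation with weights decaying like a power $\alpha$, we determine the metric entropy and the minimax rate up to logarithms, for every depth, dimension and $\alpha$. The effect of depth changes at $\alpha=1$, $1+d/(d+2)$ and $1+d/2$.

**keywords:** Neural networks, Reproducing Kernel Banach Spaces, Borel hierarchy, Metric entropy

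## 1 Introduction

Heeringa, Spek and Brune [9] propose kernel chains as function spaces for deep networks. Their space $\mathcal B^{L+1}$ consists of superpositions of neurons $\sigma(g+b)\beta(g,b)$ with $g\in\mathcal B^L$. The weighting function $\beta$ is introduced to keep the kernel bounded, and they suggest taking it constant when possible. This leaves open which spaces the construction produces, and whether another link produces anything new.

Our starting point is that $\beta$ is the only place where a layer is charged for the norm of its input. A constant weight removes this charge. So does a jump in $\sigma$, which detects the sign of arbitrarily small inputs. In both cases the chain turns out to consist of classical spaces. A decaying weight with a continuous activation keeps the charge, and its rate of decay then decides how much depth matters.

### 1.1 Related work

#### 1.1.1 Shallow neural networks

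One cosine layer gives Barron's spectral space [1], and one Heaviside layer gives variation with respect to half-spaces [13]. The entropy exponents of spectral Barron spaces and shallow ReLU$^k$ spaces are known [16, 19]. Adding a link is related to the classical theory of functions that operate on a function space [5]. For the cosine, it is related to the growth of $e^{ig}$ in weighted Wiener algebras, studied on the circle by Leblanc [14]. Theorems 4 and 15 use arguments from these two traditions.

#### 1.1.2 Deep neural networks

The ReLU chain is the neural tree space of E and Wojtowytsch [6]. Nakhleh and Nowak [18] treat other activations through the normalisation $\sigma(st)/s$, which corresponds to the decay rate $\alpha=1$. They show that depth adds no functions for the univariate ReLU. In general dimension, their upper and lower entropy bounds have different exponents.

Maiale [17] shows that a second ReLU layer increases the entropy exponent, without determining the new exponent. He lets the second layer modulate the amplitude of a ridge, and our lower bound also rests on amplitude modulation. Neither work varies the decay rate.

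The analogy between circuit depth and Borel rank goes back to Sipser [20]. Differences of bounded semicontinuous functions, the first level of the scale in Section 4, are studied in Banach space theory [3, 8].

### 1.2 Our contribution

The following summary combines Theorems 4, 9, 11 and 15.

**Theorem 1.** *Let $X=[0,1]^d$, and let $\sigma$ be bounded, Borel and not almost everywhere constant.*

1. *With constant link weights, $\mathcal B^L=C(X)$ for all $L\ge2$ if $\sigma$ is continuous. Otherwise every link adds new functions.*
2. *If $\sigma$ has bounded variation and a jump, then for all weights and all $L\geq3$, $\mathcal B^L$ is the span of the bounded functions whose strict superlevel sets lie in the Borel class $\Sigma^0_{L-1}$.*
3. *Let $\sigma=\cos$, start from Barron's space, and use link weights $(1+\|g\|+|b|)^{-\alpha}$. The unit ball of $\mathcal B^L$ has $L^2$ entropy $\varepsilon^{-d/s_L}$ up to logarithms, with $s_L$ given by (5.1). There are four regimes:*

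| Decay rate | Exponent $s_L$ | Spaces |
|---|---|---|
| $0<\alpha<1$ | $s_L\asymp\alpha^L$ | strictly increasing |
| $1\le\alpha<1+\frac d{d+2}$ | decreases to the larger root of $s^2-(\alpha+\frac d2)s+\frac d2$ | strictly increasing |
| $1+\frac d{d+2}\le\alpha<1+\frac d2$ | $1+\frac d2$ | $\mathcal B^2\ne\mathcal B^1$ |
| $\alpha\ge1+\frac d2$ | $1+\frac d2$ | $\mathcal B^L=\mathcal B^1$ |

## 2 Neural Kernel Chains

This section fixes the setting and two tools. Throughout, $X$ and $\sigma$ are as in Theorem 1, and $\mathcal B^0$ is the space of linear functions $v\cdot x$ with norm $|v|$.

**Definition 2.** For $\ell\ge1$, give $\Omega^\ell=\mathcal B^{\ell-1}\times\mathbb R$ its norm topology, and let $\beta^\ell:\Omega^\ell\to(0,1]$ be continuous. The space $\mathcal B^\ell$ consists of the functions
$$f(x)=\int_{\Omega^\ell}\sigma(g(x)+b)\,\beta^\ell(g,b)\,d\mu(g,b),\qquad x\in X,$$
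with $\mu$ a finite signed Radon measure. The norm of $f$ is the infimum of $|\mu|(\Omega^\ell)$ over such representations. The closed unit ball is denoted by $K_\ell$.

This is the neural cRKBS of [9, Section 3.2] with unrestricted parameters. It is a Banach space containing the constants, and $\|f\|_\infty\le\|\sigma\|_\infty\|f\|_{\mathcal B^\ell}$. By the closed graph theorem, all inclusions between Banach function spaces below are continuous, and equal spaces have equivalent norms.

A Radon measure is carried by its support, which is separable. Hence, for bounded continuous $\tau$, the integral $\int\tau(g+b)\,d\mu$ is a Bochner integral in the supremum norm. Pushing a measure $\nu$ on $\mathbb R^2$ forward along $(a,b)\mapsto(ag,b)$ gives
$$\Big\|\int\sigma(ag+b)\,d\nu(a,b)\Big\|_{\mathcal B^{\ell}}\le\int\frac{d|\nu|(a,b)}{\beta^\ell(ag,b)},\qquad g\in\mathcal B^{\ell-1}.\tag{2.1}$$

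The first tool is Hornik's theorem [10]: if $\tau$ is bounded, continuous and non-constant, the functions $\tau(v\cdot x+b)$ span a dense subspace of $C(Y)$ for every compact $Y\subset\mathbb R^n$. The second is the iteration from the open mapping theorem.

**Lemma 3.** *Let $E$ be a normed space of functions on $X$ with $\|\cdot\|_\infty\le\|\cdot\|_E$, and let $\eta<1$. Suppose that each $f\in E$ admits $h\in E\cap\mathcal B^\ell$ with $\|h\|_{\mathcal B^\ell}\le C\|f\|_E$ and $\|f-h\|_E\le\eta\|f\|_E$. Then $E\subset\mathcal B^\ell$ and $\|f\|_{\mathcal B^\ell}\le C\|f\|_E/(1-\eta)$.*

*Proof.* Apply the hypothesis to the successive remainders. The resulting series converges absolutely in $\mathcal B^\ell$ and uniformly to $f$. ∎

## 3 Constant Weights: continuity forces collapse

We begin with the weights suggested in [9].

**Theorem 4 (Collapse).** *Let $\beta^\ell=1$ for $\ell\ge2$. Then $C(X)\subset\mathcal B^L$ for all $L\ge2$. Moreover:*

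1. *If $\sigma$ is continuous, then $\mathcal B^L=C(X)$ for all $L\ge2$. For $\sigma=\tanh$ the norms are equal.*
2. *If $\sigma$ is not continuous, then $\mathcal B^{L+1}\not\subset\mathcal B^L$ for every $L\geq1$.*

*Proof.* Choose $k\in C_c^\infty(\mathbb R)$ with $\|k\|_{L^1}=1$ such that $\tilde\sigma=\sigma*k$ is non-constant. Then $\tilde\sigma$ maps some compact interval homeomorphically onto an interval $[c-r,c+r]$ with $r>0$. By (2.1), $\|\tilde\sigma(g+b)\|_{\mathcal B^{\ell+1}}\le1$ for all $g\in\mathcal B^\ell$ and $\ell\ge1$.

*Claim.* Let $E$ be a uniformly closed space of bounded functions, stable under composition with continuous functions. If $E\cap\mathcal B^\ell$ is dense in $E$ for some $\ell\geq1$, then $E\subset\mathcal B^{\ell+1}$.

To see this, let $f\in E$ with $\|f\|_\infty=1$. Approximate $\tilde\sigma^{-1}(c+rf)\in E$ uniformly by $g\in E\cap\mathcal B^\ell$. Then $(\tilde\sigma(g)-c)/r$ is as close to $f$ as we wish and has $\mathcal B^{\ell+1}$ norm at most $2/r$. Lemma 3 proves the claim.

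The functions $\tilde\sigma(v\cdot x+b)$ lie in $\mathcal B^1$. Hornik's theorem, the claim and induction therefore give $C(X)\subset\mathcal B^L$ for $L\ge2$.

(1) The reverse inclusion follows from dominated convergence. For $\tanh$, approximate $\operatorname{artanh}((1-\eta/2)f)$ instead. Lemma 3 then applies with $C=1$ and any $\eta\in(0,1)$.

(2) Suppose $\mathcal B^{L+1}\subset\mathcal B^L$, and let $E$ be the uniform closure of $\mathcal B^L$. For $g\in\mathcal B^L$, all functions $\tilde\sigma(ag+b)$ lie in $\mathcal B^L$. By Hornik's theorem in one variable, $E$ is stable under continuous functions. The claim gives $E=\mathcal B^L$, so $E$ is stable under $\sigma$ as well.

Choose $t_n\to t_*$ with $|\sigma(t_n)-\sigma(t_*)|\ge\delta>0$ for all $n\geq0$. For $i=0,1$, choose a continuous $h_i$ that equals $t_*$ on $(-\infty,0]$ and equals $t_n$ on $[2^{-n-1},2^{-n}]$ whenever $n\equiv i \pmod 2$. For $g\in E$ with $g\le1$,
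$$1_{\{g>0\}}=\min\Big\{1,\ \delta^{-1}\sum_{i=0,1}|\sigma(h_i(g))-\sigma(t_*)|\Big\}\in E.$$
The sets whose indicators lie in $E$ thus include the open sets. They are closed under complements, and under countable unions by taking $g=\sum_{j\geq1}2^{-j}1_{A_j}$. So $\mathcal B^L$ contains the indicator of every Borel set.

On the other hand, suppose that all functions in $\mathcal B^{\ell-1}$ have Baire class at most $\zeta$. If $\tau$ is bounded and of Baire class $\xi$, then $\int\tau(g+b)\,d\mu$ has class at most $\zeta+\xi$. For $\xi=0$ this holds because the integral is a Bochner integral. The general case follows by transfinite induction and dominated convergence.

Hence a single countable ordinal bounds the Baire classes of all functions in $\mathcal B^L$. This contradicts the strictness of the Borel hierarchy [12, Theorem 22.4]. ∎

## 4 Activations with a Jump: one Borel level per link

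In this section the weights are arbitrary, $\sigma$ has bounded variation on $\mathbb R$, and
$$J:=\sigma(t_0+)-\sigma(t_0-)\ne0$$
for some $t_0$. Threshold, sign and quantised activations are examples. We introduce a scale of spaces and then compare the chain with it from both sides.

### 4.1 Differences of semi-Borel functions

On a metric space $Y$, the class $\Sigma^0_1$ consists of the open sets. The class $\Pi^0_n$ consists of complements of $\Sigma^0_n$ sets, and $\Sigma^0_{n+1}$ of countable unions of $\Pi^0_n$ sets. A function is $\Sigma^0_n$-measurable if preimages of open sets are in $\Sigma^0_n$. The bounded $\Sigma^0_n$-measurable functions form a uniformly closed space that is stable under continuous functions [12, Section 24].

**Definition 5.** Let $\mathcal S_n(Y)$ be the cone of bounded $u\ge0$ with $\{u>t\}\in\Sigma^0_n$ for all $t$. Put $\mathcal D_n(Y)=\mathcal S_n(Y)-\mathcal S_n(Y)$, with norm
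$$\|f\|_{\mathcal D_n}=\inf\{\|u\|_\infty+\|v\|_\infty: f=u-v,\ u,v\in\mathcal S_n(Y)\}.$$
We write $\mathcal D_n=\mathcal D_n(X)$.

The cone $\mathcal S_n$ is closed under bounded increasing limits, so $\mathcal D_n$ is complete. Every function in $\mathcal D_n$ is $\Sigma^0_{n+1}$-measurable. Below, $\|\tau\|_{BV}$ denotes the supremum norm plus the pointwise variation.

**Lemma 6.** *Let $Y\subset X$ and let $\mu$ be a Radon measure on $\Omega^\ell$. Suppose that $g|_Y$ is $\Sigma^0_n$-measurable for every $(g,b)$ in the support of $\mu$. Then, for $\tau$ of bounded variation,*
$$\Big\|\int\tau(g+b)\,d\mu\Big\|_{\mathcal D_n(Y)}\le C\|\tau\|_{BV}\,|\mu|(\Omega^\ell).$$

*Proof.* A bounded increasing function is a continuous increasing function plus summable non-negative multiples of $1_{(t_j,\infty)}$ and $1-1_{(-\infty,t_j)}$. So $\tau$ is a difference of non-negative lower semicontinuous functions bounded by $C\|\tau\|_{BV}$. We may therefore assume that $\tau$ is such a function and that $\mu\ge0$.

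Take continuous $0\le\tau_j\uparrow\tau$. The Bochner integrals $\int\tau_j(g+b)\,d\mu$ are $\Sigma^0_n$-measurable on $Y$. They increase to the given integral, which thus lies in $\mathcal S_n(Y)$. ∎

### 4.2 Climbing the hierarchy

**Lemma 7.** *$\mathcal D_n\subset\mathcal B^{n+1}$ for every $n\ge1$.*

*Proof.* Put
$$\kappa_\varepsilon(t)=J^{-1}\big(\sigma(t_0+\varepsilon t)-\sigma(t_0-\varepsilon t)\big).$$
Let $\tau_\varepsilon=\kappa_\varepsilon-\operatorname{sgn}$ on $[-2,2]$, extended by its endpoint values, with $\operatorname{sgn}0=0$. The variation of $\sigma$ on $(t_0,t_0+2\varepsilon]$ and on $[t_0-2\varepsilon,t_0)$ tends to zero. Hence $\|\tau_\varepsilon\|_{BV}\to0$.

*Smooth functions lie in $\mathcal B^1$.* Every $F\in W^{1,1}(-1,1)$ satisfies
$$F(t)=\frac{F(1)+F(-1)}2+\frac12\int_{-1}^1\operatorname{sgn}(t-y)F'(y)\,dy.$$
Replacing $\operatorname{sgn}$ by $\kappa_\varepsilon$ causes an error of $W^{1,1}$ norm at most $C\|\tau_\varepsilon\|_{BV}\|F'\|_{L^1}$. Fix a small $\varepsilon$ and iterate on the error. This gives $F=c+\kappa_\varepsilon*k$ on $[-1,1]$, with $k$ supported in $[-1,1]$ and $|c|+\|k\|_{L^1}\lesssim\|F\|_{W^{1,1}}$.

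For $\sum_i|v_i|\le1$, this represents $F(v\cdot x)$ with parameters in a fixed compact set, on which $\beta^1$ is bounded below. Hence $\|\cos(\xi\cdot x+b)\|_{\mathcal B^1}\lesssim1+|\xi|$. Expanding a smooth periodic extension in its Fourier series gives $C^\infty(X)\subset\mathcal B^1$.

*Induction on $n$.* Let $u\in\mathcal S_n(X)$ with $\|u\|_\infty=1$. Decomposing $\{u>q\}$ for rational $q$ gives $u=\sup_{j\geq1}q_j1_{F_j}$ with $q_j\in[0,1]$. Here the $F_j$ are relatively open balls if $n=1$, and $\Pi^0_{n-1}$ sets if $n\geq2$.

Choose $\Sigma^0_n$-measurable $\psi_j\ge0$ with
$$\{\psi_j>0\}=F_j,\qquad \|\psi_j\|_{\mathcal B^n}+\|\psi_j\|_\infty\le2^{-j}.$$
For $n=1$ take smooth bumps. For $n\ge2$ take small multiples of $1_{F_j}\in\mathcal D_{n-1}\subset\mathcal B^n$.

The curve $g_t=\sum_j(q_j-t)_+\psi_j$, $0\leq t\leq1$, is continuous in $\mathcal B^n$ and consists of $\Sigma^0_n$-measurable functions. Moreover $g_t(x)>0$ exactly when $u(x)>t$. Therefore
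$$u=\int_0^1\operatorname{sgn}(g_t)\,dt=\int_0^1\kappa_\varepsilon(g_t)\,dt-\int_0^1\tau_\varepsilon(g_t)\,dt.$$
For small $\varepsilon$, the first term on the right has $\mathcal B^{n+1}$ norm at most $3/(|J|\,\beta^{n+1}(0,t_0))$. The second tends to zero in $\mathcal D_n$ by Lemma 6. Lemma 3 with $E=\mathcal D_n$ finishes the proof. ∎

### 4.3 Identifying the chain

Lemma 6 alone gives $\mathcal B^L\subset\mathcal D_L$, one level above Lemma 7. We close the gap by locating the discontinuities of the first layer.

**Lemma 8.** *Let $g\in\mathcal B^1$ and let $A\subset\mathbb R^d$ be an affine subspace. The discontinuities of $g|_{A\cap X}$ are covered by countably many proper affine subspaces of $A$.*

*Proof.* Take a representing measure $\mu$, and discard the parameters $(v,b)$ for which $v\cdot x+b$ is constant on $A$. Fix one of the countably many discontinuities $t$ of $\sigma$. For a non-empty affine subspace $V\subset A$, put
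$$W_V=\{(v,b): v\cdot x+b=t\text{ for all }x\in V\},$$
and call $V$ *charged* if $|\mu|(W_V)>0$.

The space $A$ is not charged, and every charged point lies in a maximal charged subspace. For distinct maximal $V$ and $V'$, the set $W_V\cap W_{V'}=W_{\operatorname{aff}(V\cup V')}$ is null. Since $|\mu|$ is finite, there are only countably many maximal charged subspaces. At a point that is charged for no $t$, dominated convergence gives continuity. ∎

**Theorem 9 (Borel hierarchy).** *For all weights and every $L\ge3$,*
$$\mathcal B^L=\mathcal D_{L-1}.$$
*In particular, the decision regions $\{f>0\}$ with $f\in\mathcal B^L$ are exactly the $\Sigma^0_L$ subsets of $X$.*

*Proof.* By Lemma 6, $\mathcal B^L\subset\mathcal D_{L-1}$ implies $\mathcal B^{L+1}\subset\mathcal D_L$. In view of Lemma 7, it suffices to show $\mathcal B^3\subset\mathcal D_2$.

Let $F\in\mathcal B^3$. The functions occurring in the support of a representing measure form a separable set $\mathcal F\subset\mathcal B^2$. Choose a dense sequence $(f_i)$ in $\mathcal F$. In the same way, choose for each $f_i$ a representing measure and a sequence $(g_{ij})_j\subset\mathcal B^1$ that is dense among the functions in its support.

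Let $A$ be an affine subspace of dimension $k$. By Lemma 8, there is a countable union $N(A)$ of $(k-1)$-dimensional affine subspaces of $A$ such that all $g_{ij}$ are continuous on $Y_A=(A\cap X)\setminus N(A)$. For $k=0$, take $N(A)=\emptyset$. Uniform limits of the $g_{ij}$ are also continuous on $Y_A$, so Lemma 6 gives $f_i|_{Y_A}\in\mathcal D_1(Y_A)$. Taking uniform limits again, every $f\in\mathcal F$ is $\Sigma^0_2$-measurable on $Y_A$.

Let $\mathcal A_d=\{\mathbb R^d\}$, and let $\mathcal A_{k-1}$ collect the subspaces that make up $N(A)$ for $A\in\mathcal A_k$. These families are countable. The sets $N_k=X\cap\bigcup\mathcal A_k$ are in $\Sigma^0_2$, and
$$X=N_d\supset N_{d-1}\supset\dots\supset N_{-1}=\emptyset.$$
The stratum $Z_k=N_k\setminus N_{k-1}$ is the countable union of its relatively closed subsets $A\cap Z_k\subset Y_A$, $A\in\mathcal A_k$. Thus every $f\in\mathcal F$ is $\Sigma^0_2$-measurable on $Z_k$. Lemma 6 gives $F|_{Z_k}\in\mathcal D_2(Z_k)$.

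It remains to glue the strata. Given $u\in\mathcal S_2(Z_k)$, choose $E_q\in\Sigma^0_2(X)$ with $E_q\cap Z_k=\{u>q\}$ for each rational $q\in[0,\|u\|_\infty]$. Then $\tilde u=\sup_q q1_{E_q}\in\mathcal S_2(X)$ extends $u$. The extension of $u$ by zero is $\tilde u1_{N_k}-\tilde u1_{N_{k-1}}$, which lies in $\mathcal D_2$. Hence $F=\sum_{k=0}^dF1_{Z_k}\in\mathcal D_2$.

Finally, functions in $\mathcal D_{L-1}$ are $\Sigma^0_L$-measurable. Conversely, a countable union of $\Pi^0_{L-1}$ sets $F_j$ is the decision region of $\sum_j2^{-j}1_{F_j}\in\mathcal D_{L-1}$. ∎

**Remark.** The restriction $L\ge3$ is needed. For $\sigma=1_{(0,\infty)}$, the space $\mathcal B^1$ contains $\sum_j2^{-j}1_{\{x_1=q_j\}}$, where $(q_j)$ enumerates $\mathbb Q\cap[0,1]$. So $\mathcal B^2$ contains $1_{\{x_1\in\mathbb Q\}}$, which is not in $\mathcal D_1$.

The dual space $\mathcal B^{L\diamond}$ of [9] consists of the integrals of the kernel against measures $\rho\in\mathcal M(X)$, with the supremum norm on $\Omega^L$.

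**Corollary 10.** *In the settings of Sections 3 and 4, $\mathcal B^{L\diamond}$ is isomorphic to $\mathcal M(X)$ for $L\ge2$. The Rademacher complexity of $K_L$ on $N$ distinct points is bounded below by a positive constant independent of $N$.*

*Proof.* By Fubini's theorem, the dual norm associated with $\rho$ is $\sup_{f\in K_L}|\int f\,d\rho|$. The set $K_L$ is uniformly bounded and contains a ball of $C(X)$ centred at zero. So this supremum is comparable to $|\rho|(X)$. Now take $\rho=N^{-1}\sum_i\pm\delta_{x_i}$. ∎

## 5 Decaying Weights: the phase diagram of the cosine chain

By Corollary 10, the norms studied so far give no uniform law of large numbers. We now let $\sigma=\cos$, fix $\alpha>0$, and take
$$\beta^1(v,b)=(1+|v|+|b|)^{-1},\qquad\beta^\ell(g,b)=(1+\|g\|_{\mathcal B^{\ell-1}}+|b|)^{-\alpha}\quad(\ell\ge2).$$
Then $\mathcal B^1$ is Barron's spectral space. The chain norm of a complex function means the sum of the norms of its real and imaginary parts.

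Let $H(T,\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $T$ in $L^2(X)$. Constants may depend on $d$, $\alpha$ and $L$. The symbol $\lessapprox$ also hides a power of the logarithm of the large parameter, which is $\lambda$, $R$ or $1/\varepsilon$.

Define $a_L=\min(1,\alpha)^{L-1}$ and
$$s_1=1+\frac d2,\qquad t_L=\alpha a_L+\frac d2\Big(1-\frac{a_L}{s_L}\Big),\qquad s_{L+1}=\min\{s_L,\ \alpha s_L,\ t_L\}.\tag{5.1}$$
Induction gives $a_L\le s_L\le a_L+d/2$. Thus $t_L$ is a convex combination of $\alpha s_L$ and $d/2$, with coefficient $a_L/s_L$ on the first. In particular, $s_L>d/2$ for all $L$ when $\alpha\ge1$.

**Theorem 11 (Entropy).** *For all $d,L\ge1$ and $\alpha>0$, as $\varepsilon\to0$,*
$$\varepsilon^{-d/s_L}\lessapprox H(K_L,\varepsilon)\lessapprox\varepsilon^{-d/s_L}.$$

The two inequalities are Lemmas 12 and 13.

### 5.1 Lower bound

For $F\in C_c^\infty(\mathbb R)$, Fourier inversion and (2.1) give $\|F(g)\|_{\mathcal B^{L+1}}\le C_F(1+\|g\|_{\mathcal B^L})^\alpha$. Take $F(t)=t$ and $F(t)=t^2$ on $[-2,2]$. Scaling in the first case and polarisation in the second give
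$$\|g\|_{\mathcal B^{L+1}}\lesssim\|g\|_{\mathcal B^L},\tag{5.2}$$
$$\|fg\|_{\mathcal B^{L+1}}\lesssim(1+\|f\|_{\mathcal B^L}+\|g\|_{\mathcal B^L})^\alpha\quad\text{if }\|f\|_\infty,\|g\|_\infty\le1.\tag{5.3}$$
By induction, $\|e^{i\xi\cdot x}\|_{\mathcal B^L}\lesssim(1+|\xi|)^{a_L}$.

**Lemma 12.** *$H(K_L,\varepsilon)\gtrapprox\varepsilon^{-d/s_L}$.*

*Proof.* For $\lambda$ a power of two and independent uniform signs $r_k$, let
$$G_\lambda(x)=\lambda^{-d/2}\sum_{k\in\{0,\dots,\lambda-1\}^d}r_ke^{2\pi ik\cdot x}.$$
We claim that $(\mathbb E\|G_\lambda\|_{\mathcal B^L}^q)^{1/q}\lessapprox\lambda^{s_L}$ for every fixed $q\in[1,\infty)$. For $L=1$ this is the triangle inequality.

Assume the claim for $L$. For a power of two $\nu\le\lambda$, grouping the frequencies into blocks gives
$$G_\lambda(x)=(\lambda/\nu)^{-d/2}\sum_{m\in\{0,\dots,\lambda/\nu-1\}^d}e^{2\pi i\nu m\cdot x}\,G_\nu^{(m)}(x),$$
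where the $G_\nu^{(m)}$ are copies of $G_\nu$. Since $\|G_\nu\|_\infty\ge1$, (5.3) yields
$$\|e^{2\pi i\nu m\cdot x}G_\nu\|_{\mathcal B^{L+1}}\lesssim\|G_\nu\|_\infty\big(\lambda^{a_L}+\|G_\nu\|_{\mathcal B^L}\big)^\alpha.$$
The Salem–Zygmund inequality [11, Chapter 6] states that $(\mathbb E\|G_\nu\|_\infty^q)^{1/q}\leq C_q\sqrt{\log2\nu}$. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E\|G_\lambda\|_{\mathcal B^{L+1}}^q\big)^{1/q}\lessapprox(\lambda/\nu)^{d/2}\big(\lambda^{a_L}+\nu^{s_L}\big)^\alpha.$$
The choices $\nu=\lambda$ and $\nu\asymp\lambda^{a_L/s_L}$ give the exponents $\alpha s_L$ and $t_L$, while (5.2) gives $s_L$. This proves the claim.

Put $n=\lambda^d$. By Markov's inequality, at least half of the $2^n$ sign patterns satisfy $\|G_\lambda\|_{\mathcal B^L}\le\Lambda$ for some $\Lambda\lessapprox\lambda^{s_L}$. A Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ patterns. We can thus select at least $e^{n/8}/2$ of these patterns with mutual distances at least $n/4$. The real parts of their polynomials are $2^{-1/2}$-separated in $L^2$. Hence $H(K_L,1/(3\Lambda))\ge\lambda^d/8-\log2$, which gives the result. ∎

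### 5.2 Upper bound

Let $w(T)=\mathbb E\sup_{f\in T}|\langle\gamma,f\rangle|$, where $\gamma$ is the isonormal Gaussian process on $L^2(X;\mathbb C)$, viewed as a real Hilbert space. This width is subadditive under unions, does not increase under orthogonal projections, and is unchanged by closed absolutely convex hulls.

We use the Sudakov and Dudley inequalities [15, Chapters 3 and 11]:
$$\sup_{\varepsilon>0}\varepsilon\sqrt{H(T,\varepsilon)}\ \lesssim\ w(T)\ \lesssim\ r+\int_0^r\sqrt{H(T,\varepsilon)}\,d\varepsilon,\qquad r=\sup_{f\in T}\|f\|_{L^2}.$$
We also use the Sudakov–Fernique inequality [7]: of two centred Gaussian processes, the one with larger increment variances has the larger expected supremum.

**Lemma 13.** *$H(K_L,\varepsilon)\lessapprox\varepsilon^{-d/s_L}$.*

*Proof.* Let $P_\lambda$ average over the cells of the uniform grid of mesh $1/\lambda$, and let $Q_\lambda=I-P_\lambda$. We prove the lemma by induction, together with
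$$w(Q_\lambda K_L)\lessapprox\lambda^{d/2-s_L}\qquad\text{whenever }s_L>d/2.\tag{5.4}$$
When (5.4) applies, it implies the lemma. Indeed, a volume estimate and Sudakov's inequality give
$$H(K_L,2\varepsilon)\lesssim\lambda^d\log(3/\varepsilon)+\varepsilon^{-2}w(Q_\lambda K_L)^2,$$
and we take $\lambda=\lceil\varepsilon^{-1/s_L}\rceil$.

For $L=1$, the weighted neurons are uniformly Lipschitz and have entropy $O(\log(2/\varepsilon))$. Their images under $Q_\lambda$ have norm $O(1/\lambda)$, so Dudley's inequality gives (5.4).

For the induction step, put $T_R=\{e^{iRg}:g\in K_L\}$ and $T=\bigcup_RR^{-\alpha}T_R$, where $R=1,2,4,\dots$. Grouping the neurons by the size of $1+\|g\|+|b|$ gives
$$K_{L+1}\subset C\,\overline{\operatorname{aconv}}\,(\operatorname{Re}T\cup\operatorname{Im}T).\tag{5.5}$$
Since $R^{-\alpha}\min(2,Rz)\lesssim z^{\min(1,\alpha)}$ for $z\geq0$, this also shows inductively that $K_L$ is uniformly $a_L$-Hölder. Abbreviate $a=a_L$, $s=s_L$ and $t=t_L$.

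*Case 1: $\alpha s\le d/2$.* Then $\alpha<1$ and $s_{L+1}=\alpha s$, so (5.4) is not required at depth $L+1$. Put $p=d/(\alpha s)\ge2$.

The sets $R^{-\alpha}T_R$ with $R^{-\alpha}\le\varepsilon$ lie within $\varepsilon$ of zero. Each of the remaining $O(\log(2/\varepsilon))$ sets has entropy at most $H(K_L,\varepsilon R^{\alpha-1})\leq H(K_L,\varepsilon^{1/\alpha})$. Thus $H(T,\varepsilon)\lessapprox\varepsilon^{-p}$.

We pass to the convex hull by a standard argument (compare [2, 4]). A minimal $\varepsilon$-net $T'\subset T$ has $w(T')\lessapprox\varepsilon^{1-p/2}$ by Dudley's inequality. Sudakov's inequality then gives $H(\operatorname{aconv}T',\varepsilon)\lessapprox\varepsilon^{-p}$. The lemma follows from (5.5).

*Case 2: $\alpha s>d/2$.* Then $s>d/2$, so (5.4) holds at depth $L$. Dudley's inequality and the induction hypothesis give
$$w(T_R)+w\big(\{e^{iRP_\lambda g}:g\in K_L\}\big)\lessapprox R^{d/(2s)}.\tag{5.6}$$
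Summing a geometric series,
$$\sum_{R\ge\lambda^a}R^{-\alpha}w(Q_\lambda T_R)\lessapprox\lambda^{a(d/(2s)-\alpha)}=\lambda^{d/2-t}.$$

For $R\le\lambda^a$, we separate the coarse and fine parts of $g$. As $P_\lambda g$ is constant on each cell,
$$Q_\lambda e^{iRg}=e^{iRP_\lambda g}\cdot Q_\lambda\big(e^{iRQ_\lambda g}-1\big).$$
By the Hölder bound, the second factor is uniformly $O(R\lambda^{-a})$. So, for $g,h\in K_L$,
$$\|Q_\lambda(e^{iRg}-e^{iRh})\|_{L^2}\lesssim R\lambda^{-a}\|e^{iRP_\lambda g}-e^{iRP_\lambda h}\|_{L^2}+R\|Q_\lambda(g-h)\|_{L^2}.$$
Apply Sudakov–Fernique with two independent processes, one for each term on the right. Since $0\in Q_\lambda T_R$, the absolute value in $w$ costs at most a factor of two. With (5.4) and (5.6) we obtain
$$R^{-\alpha}w(Q_\lambda T_R)\lessapprox R^{1-\alpha+d/(2s)}\lambda^{-a}+R^{1-\alpha}\lambda^{d/2-s}.$$

Both terms are monotone in $R$, so it suffices to check the endpoints.

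- At $R=1$, both are at most $\lambda^{d/2-s}$, because $s\le a+d/2$.
- At $R=\lambda^a$, the first equals $\lambda^{d/2-t}$. The second equals the first times $\lambda^{-(s-d/2)(1-a/s)}\leq1$.

There are $O(\log2\lambda)$ values of $R$ in this range. By (5.5),
$$w(Q_\lambda K_{L+1})\lessapprox\lambda^{d/2-\min(s,t)}\le\lambda^{d/2-s_{L+1}}.$$
Since $s_{L+1}>d/2$ in this case, the induction is complete. ∎

**Corollary 14.** *Suppose that $f\in K_L$ is observed at $N$ independent uniform points with independent standard Gaussian noise. The minimax squared $L^2$ risk is $N^{-2s_L/(2s_L+d)}$ up to logarithmic factors.*

*Proof.* We use the entropy bounds for uniformly bounded regression classes [21]. The risk is at most $C(\varepsilon^2+(1+H(K_L,\varepsilon))/N)$. It is at least $c\delta^2$ whenever $H(K_L,\delta)\ge C(1+H(K_L,\varepsilon)+N\varepsilon^2)$. Take $\varepsilon=N^{-s_L/(2s_L+d)}$ and $\delta=\varepsilon/(\log N)^{C'}$ with $C'$ large. ∎

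For example, $d=2$ and $\alpha=1$ give $s_L=1+1/L$ and the rate $N^{-(L+1)/(2L+1)}$.

### 5.3 When links add nothing

**Theorem 15.** *$\mathcal B^2=\mathcal B^1$ if and only if $\alpha\ge1+d/2$. In that case $\mathcal B^L=\mathcal B^1$ for all $L$.*

*Proof.* For $j=0,1$, let $A_j$ be the Banach algebra of functions $\int e^{i\xi\cdot x}d\nu(\xi)$ on $\mathbb R^d$, with norm $\int(1+|\xi|)^jd|\nu|$. The complexification of $\mathcal B^1$ is the restriction of $A_1$ to $X$.

Let $g\in A_1$ be real with norm at most $R$, where $R\ge1$. Split $g=g_0+g_1$ into frequencies $|\xi|\le R$ and $|\xi|>R$. Then $\|g_1\|_{A_0}\le1$, so $\|e^{ig_1}\|_{A_0}\le e$.

Derivatives of $g_0$ of order $k\geq1$ are $O(R^k)$. Hence $\|\chi e^{ig_0}\|_{H^k}\lesssim R^k$ for each fixed $\chi\in C_c^\infty(\mathbb R^d)$ and $k\geq0$. The Cauchy–Schwarz inequality with the weight $(1+|\xi|/R)^d$ gives $\|\chi e^{ig_0}\|_{A_0}\lesssim R^{d/2}$. The same bound therefore holds for $\chi e^{ig}$. From
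$$\nabla(\chi e^{ig})=(\nabla\chi)e^{ig}+i(\nabla g)\chi e^{ig}$$
we get $\|\chi e^{ig}\|_{A_1}\lesssim R^{1+d/2}$.

Take $\chi=1$ on $X$. If $\alpha\ge1+d/2$, the weighted neurons of the second layer form a bounded continuous map into $\mathcal B^1$. Bochner integration gives $\mathcal B^2\subset\mathcal B^1$, and (5.2) gives equality. Equivalent norms produce comparable weights, so the equality persists at all depths.

Conversely, $|x|^2\in\mathcal B^1$, so $\|e^{iR|x|^2}\|_{\mathcal B^2}\lesssim R^\alpha$. Fix $\chi\in C_c^\infty((0,1)^d)$ with integral one. By stationary phase, $\int\chi e^{i(\xi\cdot x-R|x|^2)}dx$ is $O(R^{-d/2})$ uniformly in $\xi$. For $|\xi|\le cR$ with $c$ small, integration by parts shows that it decays faster than any power of $R$. So it is always $O((1+|\xi|)R^{-1-d/2})$.

Testing against $\chi e^{-iR|x|^2}$ therefore gives $\|e^{iR|x|^2}\|_{\mathcal B^1}\gtrsim R^{1+d/2}$. Thus $\mathcal B^2\subset\mathcal B^1$ forces $\alpha\ge1+d/2$. ∎

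We can now read off the table in Theorem 1. For $\alpha<1$, we have $\alpha^{L-1}\le s_L\le\alpha^{L-1}s_1$ and $s_{L+1}<s_L$. For $\alpha\ge1$, we have $s_{L+1}=\min\{s_L,\Phi(s_L)\}$ with the increasing map
$$\Phi(s)=\alpha+\frac d2-\frac d{2s}.$$
The inequality $\Phi(s_1)<s_1$ holds exactly when $\alpha<1+d/(d+2)$. In that case $s_L$ decreases strictly to a fixed point of $\Phi$. The limit is at least $\max(1,d/2)$, so it is the larger root. Otherwise $s_L=s_1$ for all $L$. Finally, different entropy exponents force the inclusion (5.2) to be strict.

## 6 Discussion

The weighting function is part of the model. With $\tanh$ and constant weights, every continuous interpolant bounded by $\max_i|y_i|$ has minimal norm, so the norm gives no preference to networks. With cosine links, $\alpha=1$ is the slowest power decay for which the minimax exponent stays bounded away from zero at all depths. From $\alpha=1+d/(d+2)$ on, depth no longer changes that exponent, although the second layer adds functions until $\alpha=1+d/2$.

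A jump behaves differently, since no admissible weight restrains it. The growth it causes is visible because an RKBS consists of functions defined at every point. By inner regularity, every bounded Lebesgue measurable function already agrees almost everywhere with an element of $\mathcal B^3=\mathcal D_2$.

## 7 Summary and outlook

We found three kinds of behaviour. Constant weights collapse a continuous chain to $C(X)$, and a jump makes the chain climb the Borel hierarchy. For the cosine with power weights, each link changes the entropy exponent according to (5.1).

Several questions remain. For $1+d/(d+2)\le\alpha<1+d/2$, we have not decided whether the cosine chain keeps growing after depth two. The logarithms in Theorem 11 are not optimised. Our upper bound uses the multiplicativity of $e^{ig}$, so the thresholds for sigmoidal activations may differ. Finally, Section 4 uses the norm topology on the parameter spaces, and weaker topologies, which admit more Radon measures, could lead to other spaces.
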